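# OPTIMAL WORK RATES FOR SIMULATION-BASED RECURSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recursions whose steps must be estimated by a simulation that has mean error $\mathcal O(m^{-\alpha})$ after effort $m$. For sublinear recursions, whose $k$th step contracts by the factor $1-s/k$, Pasupathy, Glynn, Ghosh and Hashemi identified $W^{-\alpha s/(s+1+\alpha)}$ as the best error obtainable by tuning sample sizes, where $W$ is the total effort. We show that the same simulation yields error $\mathcal O(W^{-\alpha}\log W)$ in every fixed dimension, and that the logarithm cannot be removed. For time-homogeneous recursions in fixed dimension, finding the solution costs, up to a constant, as much as simulating one step accurately. We also determine the optimal work when constants must not depend on the dimension. For time-homogeneous recursions it is an explicit integral, valid for every monotone relation between effort and accuracy. The simulation may be biased and needs only a first moment. The lower bounds cover adaptive and randomized methods.

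## 1. INTRODUCTION

Many algorithms for simulation optimization and stochastic root finding start from a deterministic recursion $x_{k+1}=x_k+h_k(x_k)$ with limit $x^*$ and replace each step by an estimate:

$$X_{k+1}=X_k+H_k(m_k,X_k). \tag{SCSR}$$

The estimate $H_k(m_k,\cdot)$ uses effort $m_k$ and has mean error $\mathcal O(m_k^{-\alpha})$. Pasupathy, Glynn, Ghosh and Hashemi [15] call this a sampling-controlled stochastic recursion and express its error in terms of the total work $W$. Linear and superlinear recursions reach the canonical rate $W^{-\alpha}$ under suitable sampling [15, Theorems 6.6 and 6.8]. For sublinear recursions their best rate is $W^{-\alpha s/(s+1+\alpha)}$, with $s\in(0,1)$ [15, Theorem 6.9]. This exponent is less than half the canonical one.

Those results optimize the sample sizes and leave the rest of (SCSR) fixed. We ask three questions.

- *Q.1* What is the best rate that any method can obtain from the same simulation?
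- *Q.2* How does the least possible work depend on the speed of the recursion and, in the linear case, on the contraction factor?
- *Q.3* How do the answers change if they must hold uniformly in the dimension?

Related questions have been studied in more specific settings. Adaptive sample sizes are proposed in [6], and optimal accuracy schedules for given algorithms are derived in [18]. Contractions with unbiased, finite-variance evaluations are treated in [17]. For biased estimators, multilevel Monte Carlo [2] has been combined with stochastic approximation [1] and gradient methods [7].

The closest recent work is by Paing and Jacot [13], on smooth convex minimization. They obtain separate upper bounds for $\alpha<1/2$, $\alpha=1/2$ and $\alpha>1/2$. For $\alpha<1/2$ they show that minimization costs as much as one accurate gradient, which is optimal. For $\alpha\ge1/2$ their upper and lower bounds do not meet.

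We borrow several tools. These are robust selection among repeated estimates [12], cutting planes for fixed points [8], accuracy certificates [11] (see [3] for inexact oracles), and randomly truncated telescoping sums [10, 16]. The lower bounds use chains of hidden directions [12, 19], and chains for exactly evaluated contractions appear in [14]. To our knowledge, the nested certificates of Lemma 5.2, the construction in Lemma 6.3, and the resulting minimax characterizations are new.

### 1.1. Summary and Insight from Main Results

Put $\beta=\max(1,\alpha+\frac12)$. The table gives the worst-case mean error after work $W$. The first column of rates is a barrier for (SCSR) under any choice of sample sizes (Section 4.2). Each entry in the other two columns is both an upper and a lower bound.

| Recursion | Barrier for (SCSR) | Optimal in fixed dimension | Optimal uniformly in dimension |
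|---|---|---|---|
| Factor $1-s/k$ at step $k$ | $W^{-\alpha s/(s+1+\alpha)}$ | $W^{-\alpha}\log W$ | $W^{-\alpha s/(s+\beta)}$ |
| Time-homogeneous, speed $k^{-s}$ | $W^{-\alpha s/(s+1+\alpha)}$ | $W^{-\alpha s/(s+1)}$ | $W^{-\alpha s/(s+\beta)}$ |
| Linear, factor $1-t$ | $t^{-1-\alpha}W^{-\alpha}$ | $t^{-1}W^{-\alpha}$ | $t^{-\beta}W^{-\alpha}$ |

When $\alpha=1/2$, replace $W$ in the last column by $W/\log^2W$ in the first two rows and by $W/\log^2(1/t)$ in the third.

Theorem 5.4 gives the middle column. In particular, the sublinear recursions of [15] fall short of efficiency by exactly one logarithm. Theorems 6.4 and 6.6 give the last column, which is attained by keeping the recursion, projecting onto a ball, and changing the estimator.

### 1.2. Paper Organization

Sections 2 and 3 fix the notation and the problem. Section 4 gives examples. Sections 5 and 6 treat fixed dimension and dimension-free rates, respectively, and Section 7 concludes.

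## 2. NOTATION AND CONVENTION

(i) $\|\cdot\|$ is the Euclidean norm, and $\mathcal B_r(x)$ is the closed ball of radius $r$ about $x$. (ii) For a random vector $Z$, $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$. (iii) Logarithms are natural. (iv) Maps are Borel, and ties are broken measurably. (v) Expectations in statements about a subroutine are conditional on the history before it starts.

## 3. PROBLEM SETTING AND ASSUMPTIONS

Write $T_k(x)=x+h_k(x)$ for $x\in\mathbb R^d$ and $k\ge1$. We place the origin at the initial guess and suppose that $\|x^*\|\le R$.

### 3.1. Assumptions

**Assumption 3.1.** *One of the following holds for all $x$ and $k$.*

(A) *$T_k=T$ and $\|T(x)-x^*\|\le\big(1-\eta(\|x-x^*\|)\big)\|x-x^*\|$. Here $\eta:[0,\infty)\to[0,\frac1{16}]$ is nondecreasing and positive on $(0,\infty)$.*

(S) *$\|T_k(x)-x^*\|\le(1-s/k)\|x-x^*\|$, where $s\in(0,1)$.*

Condition (S) is the decrease condition of [15, Theorem 6.9]. In (A), a constant $\eta$ gives linear convergence, and $\eta(r)=\Theta(r^{1/s})$ near zero gives speed $k^{-s}$, for any $s>0$.

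**Assumption 3.2.** *There is a nonincreasing effort function $m:(0,\infty)\to[1,\infty)$. A call to $T_k$ at $x$ with tolerance $\delta$ costs $m(\delta)$. Its answer $Y$ has a law that depends only on this call and on the earlier calls and answers. Conditionally on these,*

$$\mathbb E\|Y-T_k(x)\|\le\delta .$$

The principal case is

$$m(\delta)=\lceil(\kappa/\delta)^{1/\alpha}\rceil . \tag{3.1}$$

This is [15, Assumption 3.2], imposed on every call. That assumption has $\kappa_0+\kappa_1\|x\|$ in place of $\kappa$. Our methods make calls only in $\mathcal B_{4R}(0)$, so we may take $\kappa=\kappa_0+4\kappa_1R$.

### 3.2. Work and Efficiency

A *method* selects points $X_1,X_2,\dots$ in order. Once $X_k$ is selected, it may call $T_k$ at $X_k$ any number of times, then or later. It finally outputs a point $\hat X$. All choices may depend on earlier answers and on private randomness.

Under (A), this permits arbitrary queries. Under (S), each $T_k$ is tied to one point, as in (SCSR). Without that rule one could iterate $T_1$ and converge linearly.

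A method has *budget* $W$ if its total cost never exceeds $W$. Let $W_d(\varepsilon)$ be the infimum of the budgets with which some method guarantees $\mathbb E\|\hat X-x^*\|\le\varepsilon$ for all recursions and simulators on $\mathbb R^d$ satisfying the assumptions. Put $W_\infty(\varepsilon)=\sup_dW_d(\varepsilon)$.

## 4. EXAMPLES

### 4.1. Gradient Recursions

Let $f$ be convex with $L$-Lipschitz gradient and minimizer $x^*$, and let $T(x)=x-\nabla f(x)/L$. With $e=\|x-x^*\|$, cocoercivity gives
$$\|T(x)-x^*\|^2\le e^2-(f(x)-f(x^*))/L.$$
Quadratic growth of $f$ therefore gives (A) with constant $\eta$. Growth of order $\min(e^2,e^{2+1/s})$ gives (A) with $\eta(r)=\Theta(r^{1/s})$ near zero. Sample means of gradients have $\alpha=1/2$, and central differences of noisy function values have $\alpha=1/3$ [15, Section 4].

### 4.2. A Barrier for Sample Size Rules

Take $d=1$, $X_1=0$, $x^*=R$ and $T_k(x)=x+t_k(x^*-x)$, where $t_k$ is $\eta(|x-x^*|)$ or $s/k$. Let every call return $T_k(x)-\delta$. The error $E_k=x^*-X_k$ of (SCSR) satisfies
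$$E_{k+1}=(1-t_k)E_k+\delta_k.$$

For small $\varepsilon$, consider the steps from the last iterate with $E_k>2\varepsilon$ to the first with $E_k\le\varepsilon$. Under (A), these steps have $t_k\le t:=\eta(4\varepsilon)$. Under (S), $E_k$ is at least a constant times $k^{-s}$, so they have $t_k\le t$ for some $t=\Theta(\varepsilon^{1/s})$.

Each such step starts with $E_k\le4\varepsilon$. It lowers the error by at most $4\varepsilon t$, and only if $\delta_k<4\varepsilon t$. The work is therefore at least $m(4\varepsilon t)/(4t)$, which gives the barriers in Section 1.1. The argument is pathwise, so it also covers adaptive sample sizes and convex averages of iterates.

## 5. CONVERGENCE RATES IN FIXED DIMENSION

We first turn a first-moment bound into a second-moment bound, using the selection device of [12].

**Lemma 5.1.** *From five calls with tolerance $\delta$ one can select an answer $Y$ with $\|Y-T_k(x)\|_2\le12\delta$.*

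*Proof.* For each answer, take the smallest ball centered at it that contains at least three answers. Select the answer whose ball is smallest.

Let $U$ be the median of the five errors. Three answers lie within $U$ of $T_k(x)$, so the selected ball has radius at most $2U$. It contains one of those three answers, and hence $\|Y-T_k(x)\|\le3U$.

Successive conditioning and Markov's inequality give $\mathbb P(U>v)\le10(\delta/v)^3$. Thus $\mathbb EU^2\le3\cdot10^{2/3}\delta^2<16\delta^2$. □

We call $Y$ a *robust estimate*.

A *certificate* is a probability vector $(\lambda_i)$ on finitely many selected points $z_i$. It defines the affine function

$$f(u)=\sum_i\lambda_i\langle h(z_i),u-z_i\rangle ,$$

where $h(z_i)$ means $h_k(z_i)$ for the iteration $k$ at which $z_i$ was selected. Its *residual* on a ball is the maximum of $\max(f,0)$ over that ball. As we shall see, a small residual on a ball containing $x^*$ forces $\sum\lambda_iz_i$ to be close to $x^*$.

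The next lemma builds certificates on large balls from certificates on small ones. An error in $h$ affects the residual in proportion to the radius, so the many calls made on small balls can be cheap.

**Lemma 5.2.** *Let $J\ge1$, let $r_0,\dots,r_J>0$ satisfy $r_{j+1}\le r_j/2$, and let $\delta_0,\dots,\delta_{J-1}>0$. Put*
$$n_j=\lceil3d\log(2r_j/r_{j+1})\rceil,\qquad N_j=n_0\cdots n_j.$$
*Given $x$, a deterministic procedure returns a certificate after selecting at most $N_{J-1}$ points, all in $\mathcal B_{3r_0}(x)$. Its work is at most $5(d+2)\sum_{j<J}N_jm(\delta_j)$. If all $\|h_k\|\le M$ on that ball, the residual $\Delta$ on $\mathcal B_{r_0}(x)$ satisfies*

$$\|\Delta\|_2\le Mr_J+72\sum_{j<J}r_j\delta_j\sqrt{(d+2)N_j}. \tag{5.1}$$

*Proof.* We define procedures $P_j(x)$ that return a certificate on at most $d+2$ points of $\mathcal B_{3r_j}(x)$. The procedure $P_J(x)$ selects $x$ and gives it weight one. Its residual on $\mathcal B_{r_J}(x)$ is at most $Mr_J$.

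For $j<J$, start with $Q_0=\mathcal B_{r_j+r_{j+1}}(x)$ and do the following for $i=1,\dots,n_j$.

1. Let $y_i$ be the centroid of $Q_{i-1}$, and run $P_{j+1}(y_i)$.
2. Estimate $h$ robustly, with tolerance $\delta_j$, at the points of the returned certificate. Let $\hat f_i$ be its affine function computed from these estimates, and let $g_i$ be the gradient of $\hat f_i$.
3. If $g_i=0$, leave the loop. Otherwise set $Q_i=Q_{i-1}\cap\{u:\langle g_i,u-y_i\rangle\ge0\}$.

All selected points lie within $\sum_{j\le l<J}(r_l+r_{l+1})\le3r_j$ of $x$.

We claim that every $u\in\mathcal B_{r_j}(x)$ satisfies
$$\langle g_i,u-y_i\rangle\le r_{j+1}\|g_i\|\quad\text{for some }i. \tag{5.2}$$
This is clear if some $g_i=0$. Otherwise, failure of (5.2) would imply $\mathcal B_{r_{j+1}}(u)\subset Q_{n_j}$. Grünbaum's inequality [5] states that a halfspace whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. Since $1-1/e<e^{-1/3}$, we would obtain $r_{j+1}^d<e^{-n_j/3}(2r_j)^d\le r_{j+1}^d$, a contradiction.

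Let $e_j$ be the largest error among all estimates made in step 2 at level $j$ during the whole run. Let $\Delta'$ be the largest residual of the returned certificates on their balls $\mathcal B_{r_{j+1}}(y_i)$. By (5.2), for $u\in\mathcal B_{r_j}(x)$,

$$\min_i\hat f_i(u)\le\max_i\max_{\mathcal B_{r_{j+1}}(y_i)}\hat f_i\le\Delta'+4r_{j+1}e_j .$$

Choose the convex combination of the $\hat f_i$ whose maximum on $\mathcal B_{r_j}(x)$ is least. By the minimax theorem, this maximum is at most $\Delta'+2r_je_j$.

The chosen function is a convex combination of functions $u\mapsto\langle\hat h(z),u-z\rangle$, which lie in a space of dimension $d+1$. By Carathéodory's theorem, it is a convex combination of at most $d+2$ of them. Return those points and weights. Replacing $\hat h$ by $h$ changes the function by at most $4r_je_j$ on $\mathcal B_{r_j}(x)$, so the residual is at most $\Delta'+6r_je_j$.

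Running $P_0(x)$ therefore gives $\Delta\le Mr_J+6\sum_jr_je_j$. Level $j$ makes at most $(d+2)N_j$ robust estimates. This proves the work bound and gives $\|e_j\|_2\le12\delta_j\sqrt{(d+2)N_j}$, which proves (5.1). □

We now apply these certificates on a sequence of shrinking balls.

**Lemma 5.3.** *Assume (3.1). Let $t\in(0,1]$, $0<\varepsilon\le\min(\kappa,R/2)$ and $L=\log(R/\varepsilon)$. There are a constant $c=c(d,\alpha)$ and a deterministic method that selects at most $c(L+t^{-1/2})$ points and has budget*

$$c\Big[\big(\kappa/(t\varepsilon)\big)^{1/\alpha}+L^{1+1/(2\alpha)}\Big].$$

*It achieves $\mathbb E\|\hat X-x^*\|\le1500\varepsilon$ whenever the maps it uses satisfy $\|T_k(z)-x^*\|\le\|z-x^*\|$ for all $z$, and $\|T_k(z)-x^*\|\le(1-t)\|z-x^*\|$ for $\|z-x^*\|\ge\varepsilon/4$.*

*Proof.* Implied constants depend only on $d$ and $\alpha$. The hypotheses give

$$\|h_k(z)\|\le2\|z-x^*\|,\qquad\langle h_k(z),x^*-z\rangle\ge t\big(\|z-x^*\|^2-\varepsilon^2/16\big). \tag{5.3}$$

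*Part A: two parameter choices.* Suppose $\|x-x^*\|\le r$. Lemma 5.2 then applies with $r_0=r$ and $M=8r$. For $0<\sigma\le r^2$, put $\omega=r^2/\sigma$. Each choice below bounds both terms of (5.1) by $\sigma/2$, so that $\|\Delta\|_2\le\sigma$.

(a) Take $J=1$, $r_1=r/(16\omega)$ and $\delta_0=\sigma/(144r\sqrt{(d+2)n_0})$. This uses $\mathcal O(\log2\omega)$ points and work
$$\mathcal O\big((\log2\omega)^{1+1/(2\alpha)}[1+(\kappa r/\sigma)^{1/\alpha}]\big).$$

(b) Put $\nu=\min(\frac14,\frac1{2\alpha})$. Fix $B\ge2$ so large that $n=\lceil3d\log2B\rceil$ satisfies $n\le B^\nu$ and $(B/(2\sqrt n))^{1/\alpha}\ge2n$. Take the least $J$ with $B^J\ge16\omega$, and set
$$r_j=rB^{-j},\qquad\delta_j=\frac{2^{-j}\sigma}{288\,r_j\sqrt{(d+2)n^{j+1}}}.$$
This uses at most $n^J=\mathcal O(\omega^\nu)$ points. Since $m(\delta_j)\le1+\mathcal O((2n)^{-j}(\kappa r/\sigma)^{1/\alpha})$, the work is $\mathcal O(\omega^\nu+(\kappa r/\sigma)^{1/\alpha})$.

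*Part B: the method.* Start with $x=0$ and $r=R$, and put $Q=\max(256,1/t)$. While $q:=r/\varepsilon>1$, perform the following stage with $\sigma=t\varepsilon^2q^{9/8}$, so that $\omega=q^{7/8}/t$.

- If $q\ge Q$, compute a certificate by (a) and put $r'=\varepsilon q^{7/8}$.
- If $q<Q$, compute a certificate by (b) and put $r'=r/2$.

Let $x'$ be the projection of $\sum\lambda_iz_i$ onto $\mathcal B_R(0)$, and replace $(x,r)$ by $(x',r')$. Output the last $x$. Every stage has $\varepsilon/2<r'\le r/2$ and $\|x'-x\|\le3r$.

*Part C: error.* Say that a stage fails if $\|x'-x^*\|>r'$. If no earlier stage failed, then $x^*\in\mathcal B_r(x)$. By (5.3) and convexity, failure then implies
$$\Delta\ge f(x^*)>t(r'^2-\varepsilon^2/16)\ge\tfrac34tr'^2.$$
Its conditional probability is at most $2\sigma^2/(t^2r'^4)\le32q^{-5/4}$ in both cases.

If the first failure occurs at radius $r$, the final error is at most $r+3(r+r/2+\cdots)=7\varepsilon q$. If no stage fails, it is at most $\varepsilon$. Hence
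$$\mathbb E\|\hat X-x^*\|\le\varepsilon+224\,\varepsilon\sum_{\text{stages}}q^{-1/4}\le\varepsilon+\frac{224\,\varepsilon}{1-2^{-1/4}}\le1500\varepsilon. \tag{5.4}$$

*Part D: work.* At every stage $\kappa r/\sigma=\kappa q^{-1/8}/(t\varepsilon)$.

In stages of type (a), $\omega\le q^2$ and $\log q$ decreases geometrically from $L$. Together these stages use $\mathcal O(L)$ points and work $\mathcal O(L^{1+1/(2\alpha)}+(\kappa/(t\varepsilon))^{1/\alpha})$.

In stages of type (b), $q<256/t$ and $q$ is halved each time, so $\sum\omega^\nu=\mathcal O(t^{-2\nu})$. Together they use $\mathcal O(t^{-1/2})$ points and work $\mathcal O(t^{-1/\alpha}+(\kappa/(t\varepsilon))^{1/\alpha})$. Since $\varepsilon\le\kappa$, the lemma follows. □

We can now state the first main result.

**Theorem 5.4 (Fixed dimension).** *Let Assumption 3.2 hold with (3.1), and fix $d\ge1$.*

*(i) Under (S), as $\varepsilon\to0$,*
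$$W_d(\varepsilon)=\Theta\Big(\big(\varepsilon^{-1}\log\varepsilon^{-1}\big)^{1/\alpha}\Big).$$
*Equivalently, the minimax mean error with budget $W$ is $\Theta(W^{-\alpha}\log W)$.*

*(ii) Under (A), for $0<\varepsilon\le\min(\kappa,R/2)$ and some $c'=c'(d,\alpha)$,*
$$\Big(\frac{\kappa}{2\varepsilon\,\eta(8\varepsilon)}\Big)^{1/\alpha}\le W_d(\varepsilon)\le c'\Big[\Big(\frac{\kappa}{\varepsilon\,\eta(\varepsilon/6000)}\Big)^{1/\alpha}+\Big(\log\frac R\varepsilon\Big)^{1+1/(2\alpha)}\Big].$$

*Proof.* For the upper bounds, apply Lemma 5.3 with $\varepsilon/1500$ in place of $\varepsilon$. In (ii), take $t=\eta(\varepsilon/6000)$. In (i), take $K=\lceil2cL+4c^2/s\rceil$ and $t=s/K$. Then $c(L+t^{-1/2})\le K$, so only $T_1,\dots,T_K$ are used, and each has factor at most $1-t$.

It suffices to prove the lower bounds for $d=1$. A scalar instance extends to $\mathbb R^d$ by acting on the first coordinate and setting the others to zero.

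*Lower bound in (ii).* Let $x^*=\pm2\varepsilon$ and $t=\eta(8\varepsilon)$. Put $T(x)=(1-t)\Pi x+tx^*$, where $\Pi$ projects onto $[-2\varepsilon,2\varepsilon]$. Then $|T(x)-x^*|\le(1-t)\min(|x-x^*|,4\varepsilon)$, which implies (A).

The simulator returns $(1-t)\Pi x$ if $\delta\ge2\varepsilon t$, and $T(x)$ otherwise. A method with budget below $m(2\varepsilon t)$ receives the same answers for both signs. Its mean error is therefore at least $2\varepsilon$ for one of them.

*Lower bound in (i).* Put $\theta=(1-s)/8$ and $\rho_j=R\theta^j$. Let $n$ be the largest integer with $\rho_n>2\varepsilon$, and let $K=\lfloor n/4\rfloor$. Draw independent uniform signs $b_1,\dots,b_n$. Set $p_j=\sum_{i\le j}b_i\rho_i$ and $x^*=p_n$.

Let $j(x)$ be the least $j<n$ with $b_j(x-p_{j-1})\le0$, and let $j(x)=n$ if there is none. For $k<K$, define $T_k(x)=p_{j(x)}$. If $j=j(x)<n$, then
$$|x-x^*|\ge|p_{j-1}-x^*|\ge\rho_j/2,\qquad|p_j-x^*|\le2\theta\rho_j.$$
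If $j(x)=n$, then $T_k(x)=x^*$. So (S) holds for $k<K$. We give the method the exact value $T_k(X_k)$, free of charge, as soon as $X_k$ is selected.

For $k\ge K$, put $T_k(x)=(1-1/K)\Pi x+x^*/K$, where $\Pi$ now projects onto $[p_{n-1}-\rho_n,p_{n-1}+\rho_n]$. Again (S) holds. If $\delta\ge\rho_n/K$, the simulator replaces $x^*$ by $p_{n-1}$ in this formula. Otherwise it is exact.

Computing $j(X_k)$ inspects the signs in order. Each previously uninspected sign ends the scan with conditional probability at least $1/2$. The first $K-1$ iterations therefore inspect at most $2K\le n/2$ distinct signs in expectation. With probability at least $1/2$, they do not inspect $b_n$.

This event does not depend on $b_n$. If the budget is below $m(\rho_n/K)$, then on this event the output does not depend on $b_n$ either. The mean error, averaged over the signs, is thus at least $\rho_n/2>\varepsilon$. Finally, $\rho_n\le2\varepsilon/\theta$ and $K=\Theta(\log\varepsilon^{-1})$. □

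Part (ii) says that solving the problem costs about as much as one call at tolerance $\varepsilon\eta(\varepsilon)$, for every $\alpha$. In Section 4.2, (SCSR) needed order $1/\eta$ such calls. Two remarks bring part (i) closer to the setting of [15].

**Remark 5.5 (Unknown constants).** The upper rate in (i) requires no knowledge of $s$, $R$, $\kappa_0$ or $\kappa_1$. Run the method as if $s=\kappa=1$ and $R=\varepsilon^{-1/8}$. For small $\varepsilon$ we have $\|x^*\|\le R$. Up to and including the first failed stage, the true error bounds exceed the nominal ones by a factor $\mathcal O(1+r)$. The sum in (5.4) becomes $\mathcal O(\sum(1+r)^2q^{-1/4})=\mathcal O(1+R^{7/4}\varepsilon^{1/4})$, which is bounded.

**Remark 5.6 (One call per iteration).** Repeated calls affect only logarithmic factors in (i). Use $J=1$, raw answers in place of robust estimates, $r'=r/2$ and $\sigma=t\varepsilon r/L$ at every stage. Take $r_1=\sigma/(16r)$ and $\delta_0=\sigma/(12rn_0)$. The proof of Lemma 5.2 gives $\mathbb E\Delta\le8rr_1+6rn_0\delta_0=\sigma$.

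A stage then fails with probability $\mathcal O(\varepsilon/(Lr))$, so the $\mathcal O(L)$ stages give mean error $\mathcal O(\varepsilon)$. Taking $t=s/K$, with $K$ a large multiple of $L^2$, gives $n_0=\mathcal O(L)$ and at most $K$ points. Each $T_k$ is called once, as in (SCSR), and the error is $\mathcal O(W^{-\alpha}(\log W)^{4+2\alpha})$.

## 6. DIMENSION-FREE CONVERGENCE RATES

The constants of Section 5 depend on $d$. We now determine $W_\infty$, allowing any effort function $m$. For $0<t\le1/16$ and $r>0$, define

$$\Phi(t,r)=\Big(\frac1{tr}\int_{tr}^{\sqrt t\,r}\sqrt{m(\delta)}\,d\delta\Big)^2=\Big(\int_1^{t^{-1/2}}\sqrt{m(trv)}\,dv\Big)^2 .$$

The second form shows that $\Phi$ is nonincreasing in each argument.

The upper bounds use a coupled-sum estimator [10, 16] built from robust estimates.

**Lemma 6.1.** *For $0<t\le1/16$ and $\rho>0$, calls to $T_k$ at $x$ yield an estimator $Z$ with*
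$$\|\mathbb EZ-T_k(x)\|\le t\rho,\qquad\mathbb E\|Z-T_k(x)\|^2\le t\rho^2 .$$
*Its work depends only on a private random variable and has mean at most $20t\,\Phi(t,\rho/110)$.*

*Proof.* Put $r=\rho/110$ and $\delta_l=2^{-l}\sqrt t\,r$. Let $L$ be the largest integer with $\delta_{L+1}\ge tr$, so that $\delta_L<4tr$. For $0\le l\le L$, put
$$a_l=\delta_l\sqrt{m(\delta_l)},\qquad A=\sum_la_l,\qquad p_l=\min\Big(1,\frac{A\delta_l^2}{\delta_0^2a_l}\Big).$$
Since $a_l\le2\int_{\delta_{l+1}}^{\delta_l}\sqrt m$, we have $A\le2tr\sqrt{\Phi(t,r)}$. Also $1=p_0\ge p_1\ge\cdots$.

Draw $I\in\{0,\dots,L\}$ with $\mathbb P(I\ge l)=p_l$. Obtain robust estimates $Y_0,\dots,Y_I$ in order, with tolerances $\delta_0,\dots,\delta_I$, and set
$$Z=Y_0+\sum_{l=1}^I(Y_l-Y_{l-1})/p_l .$$
The mean work is $5\sum p_lm(\delta_l)\le5A^2/\delta_0^2\le20t\Phi(t,r)$.

By Assumption 3.2, we may regard the whole sequence $Y_0,\dots,Y_L$ as generated independently of $I$. Hence $\mathbb EZ=\mathbb EY_L$, and the bias is at most $12\delta_L\le t\rho$.

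Put $D_0=Y_0-T_k(x)$ and $D_l=Y_l-Y_{l-1}$. Then $\|D_l\|_2\le36\delta_l$, and
$$\mathbb E\|Z-T_k(x)\|^2\le36^2\sum_{l,l'}\frac{\delta_l\delta_{l'}}{p_{\min(l,l')}}\le4\cdot36^2\sum_l\frac{\delta_l^2}{p_l}.$$
The last sum is at most $\sum_l(\delta_l^2+\delta_0^2a_l/A)\le\frac73\delta_0^2$. The right side is therefore at most $110^2\delta_0^2=t\rho^2$. □

For the lower bounds, split the coordinates into $N$ groups of size $D$. Let $u_1,\dots,u_N$ be independent, with $u_i$ uniform among the vectors that equal $\pm D^{-1/2}$ in each coordinate of group $i$ and vanish elsewhere.

A *disclosure rule* maintains a set of disclosed directions, initially empty. At each call it enlarges the set, using only the call and the directions already disclosed. It then computes an answer from the call and the enlarged set.

Fix $\gamma>0$. A point $x$ is *blind* if $|\langle x,u_i\rangle|\le\gamma\|x_{[i]}\|$ for every undisclosed $u_i$, where $x_{[i]}$ is the part of $x$ in group $i$. A rule is *faithful* to a simulator if their answers agree at blind points.

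**Lemma 6.2.** *Suppose that a simulator has a faithful rule and that a method makes at most $n$ calls. If $2N(n+1)e^{-D\gamma^2/2}\le1/2$, then with probability at least $1/2$ every called point and the output are blind when they are presented.*

*Proof.* Run the method against the rule. Given its private randomness and the disclosed directions, the undisclosed directions retain their original law, while the next point is determined. By Hoeffding's inequality, that point fails to be blind with probability at most $2Ne^{-D\gamma^2/2}$. Take a union bound. When all points are blind, this run coincides with the run against the simulator. □

The next lemma places chains of different lengths side by side. Each chain becomes visible at its own tolerance. The weights are chosen so that no tolerance buys information cheaply.

**Lemma 6.3.** *Let $0<t\le1/16$, $r>0$ and $\rho=r/16$, and let $\Pi$ project onto $\mathcal B_\rho(0)$. There are $N$ and $\gamma_0>0$ such that the following holds for all $D$ and $\gamma\le\gamma_0$. One can construct from $u_1,\dots,u_N$ a map $T$, a simulator with a faithful rule, and a set of points said to* miss*, with these properties.*

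*(i) $T=T\circ\Pi$ is $(1-4t)$-Lipschitz. Its fixed point is $z^*=\sum\xi_iu_i$, where the $\xi_i$ depend only on $t,r,m$, and $0<\|z^*\|\le\rho$.*

*(ii) A point that misses is at distance at least $\rho/5$ from $z^*$.*

*(iii) Whether a blind point misses is determined by the disclosed directions. It does miss if the calls so far have cost at most $\Phi(t,r)/25600$.*

*Proof. Part A: weights.* Write $\Phi=\Phi(t,r)$. Put $\delta_l=2^{-l}\sqrt t\,r$ for $1\le l\le L$, where $L$ is least with $\delta_L\le tr$. Put $m_l=m(\delta_l)$ and $a_l=\delta_l\sqrt{m_l}$. Then $\sum a_l\ge tr\sqrt\Phi$.

Let $\Lambda$ consist of $l=1$ and all $l\ge2$ with $m_l>2m_{l-1}$. Outside $\Lambda$ we have $a_l\le a_{l-1}/\sqrt2$, so
$$A:=\sum_{l\in\Lambda}a_l\ge tr\sqrt\Phi/4.$$
Put $\pi_l=a_l/A$, and keep only those $l\in\Lambda$ with $\pi_l\ge4^{-l}$. The kept weights sum to at least $2/3$. For each kept $l$, define
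$$\nu_l=\frac{\delta_l^2}{t^2r^2\pi_l},\qquad n_l=\lceil\nu_l/8\rceil,\qquad w_l=\rho\sqrt{\pi_l/n_l},\qquad\theta_l=4tn_l .$$
We have $1/4<\nu_l\le1/t$ and $\nu_l/8\le n_l\le4\nu_l$. Substitution gives

$$4t+\theta_l\le1,\qquad\theta_lw_l\le\delta_l/2,\qquad w_l^2\le128\rho^2m_l/\Phi . \tag{6.1}$$

Let $N=\sum n_l$. Choose $\tau>0$ with $\tau\sqrt N\le\rho/20$ and $n_l\tau\le w_l/30$ for all kept $l$. Put $\gamma_0=\tau/\rho$.

*Part B: the map.* Arrange the directions in chains $u_{l,1},\dots,u_{l,n_l}$. Write $y=\Pi x$, and let a subscript $l$ denote restriction to the coordinates of chain $l$. Define

$$T(x)_l=(1-4t-\theta_l)\,y_l+\theta_l\Big(w_lu_{l,1}+\sum_{i=2}^{n_l}\min\{w_l,(\langle y,u_{l,i-1}\rangle-\tau)_+\}\,u_{l,i}\Big). \tag{6.2}$$

The expression in large parentheses is nonexpansive in $y_l$. By (6.1), $T$ is $(1-4t)$-Lipschitz.

Put $q_l=n_l/(n_l+1)$, $\xi_{l,1}=q_lw_l$ and $\xi_{l,i}=q_l(\xi_{l,i-1}-\tau)$. Then
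$$w_l\ge\xi_{l,i}\ge w_l/e-n_l\tau\ge w_l/3.$$
Thus $z^*=\sum\xi_{l,i}u_{l,i}$ satisfies $2\rho^2/27\le\|z^*\|^2\le\rho^2$, and substitution in (6.2) shows that it is the fixed point. This proves (i).

*Part C: the simulator.* At tolerance $\delta$, return (6.2) with one change. In every chain with $\delta_l\le\delta$, delete the last nonzero term in the large parentheses. By (6.1), the squared error is at most $\sum_{\delta_l\le\delta}\delta_l^2/4\le\delta^2$.

The rule discloses the next direction, if there is one, in every chain with $\delta_l>\delta$. It computes the simulator's answer with all inner products against previously undisclosed directions set to zero.

To see that the rule is well defined and faithful, suppose that $p$ directions of a chain were disclosed before the call. At a blind point, the remaining inner products are at most $\tau$, so only the first $p+1$ terms can be nonzero. Term $p+1$, if nonzero, is either deleted or has its direction disclosed.

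Call $\xi_{l,i}^2$ the *mass* of $u_{l,i}$. The $m_l$ more than double along $\Lambda$, and $m_l\le m(\delta)$ when $\delta_l>\delta$. By (6.1), one call discloses mass at most
$$256\rho^2m(\delta)/\Phi. \tag{6.3}$$

*Part D: missing.* Say that $x$ misses if the directions $u$ with $|\langle\Pi x,u\rangle|\le\tau$ have total mass at least $\rho^2/16$. In that case
$$\|x-z^*\|\ge\|\Pi x-z^*\|\ge\rho/4-\tau\sqrt N\ge\rho/5,$$
which is (ii). At a blind point every undisclosed direction counts toward this total. By (6.3), after work at most $\Phi/25600$ the undisclosed mass is at least $(\frac2{27}-\frac1{100})\rho^2\ge\rho^2/16$. This proves (iii). □

**Theorem 6.4 (Arbitrary speed and effort).** *There is an absolute constant $C$ such that, under (A) and Assumption 3.2, for all $\eta$, $m$ and $0<\varepsilon<R/C$,*

$$\frac1C\int_{C\varepsilon}^R\Phi(\eta(r),r)\,\frac{dr}r\;\le\;W_\infty(\varepsilon)\;\le\;C\int_{\varepsilon/C}^R\Phi(\eta(r),r)\,\frac{dr}r .$$

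*Proof.* Write $\Psi(r)=\Phi(\eta(r),r)$. This function is nonincreasing.

*Upper bound.* Fix $\rho>0$ and put $t=\eta(\rho)$. Let $X_{k+1}$ be the projection onto $\mathcal B_R(0)$ of the estimator of Lemma 6.1 at $X_k$, and put $E_k=\|X_k-x^*\|$. Considering $E_k\ge\rho$ and $E_k<\rho$ separately gives
$$\|T(X_k)-x^*\|^2\le(1-t)E_k^2+t\rho^2.$$
Hence, conditionally on the past,
$$\mathbb EE_{k+1}^2\le(1-t)E_k^2+2t\rho E_k+2t\rho^2\le(1-t/2)E_k^2+4t\rho^2 .$$

Let $R_j=2^{-j}R$. With $\rho=R_j/8$, a run of $\lceil6/t\rceil$ steps reduces a mean squared error of at most $R_j^2$ to at most $R_j^2/8+8\rho^2=R_{j+1}^2$. Its mean work is at most $140\Psi(R_j/880)$.

Start at the origin and perform these runs until the radius is at most $\varepsilon/2$. By monotonicity, the total mean work is at most
$$\frac{140}{\log2}\int_{\varepsilon/3520}^R\Psi(r)\,\frac{dr}r.$$

To obtain a sure budget, draw all truncation levels $I$ in advance, conditioned on the total work being at most twice its mean. That event has probability at least $1/2$, so the mean error is at most $2\cdot\varepsilon/2=\varepsilon$.

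*Lower bound.* Consider the scales $r_j=200\varepsilon\cdot16^j\le R$, $j\ge0$. Apply Lemma 6.3 with $(t,r)=(\eta(r_j),r_j)$, on separate coordinates for each $j$. Denote the resulting objects by $T^{(j)},\Pi_j,z_j^*,\rho_j$. Let $x^*=(z_j^*)_j$, so that $\|x^*\|\le R$.

The *active scale* of $x=(x_j)_j$ is the largest $j$ for which $x_j$ misses. If there is none, put $T(x)=x^*$. If it is $j$, put
$$T(x)_i=\begin{cases}z_i^*,&i>j,\\T^{(j)}(x_j),&i=j,\\\Pi_ix_i,&i<j.\end{cases}$$

We check (A). Put $t=\eta(r_j)$, $a=\|x_j-z_j^*\|$, $b=\|(\Pi_ix_i-z_i^*)_{i<j}\|$ and $E=\|x-x^*\|$. Then $b\le2\rho_j/15\le\rho_j/5\le a$ and $a^2+b^2\le E^2$. Therefore
$$\|T(x)-x^*\|^2\le(1-4t)a^2+b^2\le(1-2t)(a^2+b^2)\le(1-t)^2E^2 .$$
This proves (A) when $E\le r_j$. When $E>r_j$, we have instead $\|T(x)-x^*\|\le2\rho_j+b\le E/2$.

The simulator uses the simulator of Lemma 6.3 at the active scale and is exact elsewhere. The rule discloses all directions above the active scale and follows the rule of Lemma 6.3 at that scale. If no scale is active, it discloses everything. By Lemma 6.3(iii), this rule is faithful.

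A method with budget $W$ makes at most $W$ calls. Take $D$ large and work on the event of Lemma 6.2. Suppose that some called point, or the output, does not miss at scale $j$, and consider the first such point. All earlier calls had active scale at least $j$. Thus only calls with active scale exactly $j$ disclosed directions of that scale, and these calls cost more than $\Psi(r_j)/25600$.

It follows that if $W\le\sum_j\Psi(r_j)/25600$, the output misses at some scale. The mean error, averaged over the directions, is then at least $\rho_0/10>\varepsilon$. Finally,
$$\sum_j\Psi(r_j)\ge\frac1{\log16}\int_{200\varepsilon}^R\Psi(r)\,\frac{dr}r .\qquad\square$$

For the power law (3.1), define
$$G(t)=\begin{cases}t^{-1},&\alpha<1/2,\\t^{-1}\log(1/t),&\alpha=1/2,\\t^{-\alpha-1/2},&\alpha>1/2.\end{cases}$$

**Corollary 6.5.** *Assume (A), (3.1) and $\eta(2r)=\mathcal O(\eta(r))$ as $r\to0$. Then, as $\varepsilon\to0$,*
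$$W_\infty(\varepsilon)=\Theta\Big(\big(\kappa\,G(\eta(\varepsilon))/\varepsilon\big)^{1/\alpha}\Big).$$
*For constant $\eta$, the limiting constants depend only on $\alpha$.*

*Proof.* Integrating $v^{-1/(2\alpha)}$ over $[1,t^{-1/2}]$ gives, for $r\le\kappa$,
$$\Phi(t,r)=\Theta\big((\kappa G(t)/r)^{1/\alpha}\big), \tag{6.4}$$
with constants depending only on $\alpha$. Since $G(\eta(r))$ is nonincreasing, each integral in Theorem 6.4 has the order of $\Psi$ at its lower endpoint. □

The single scale $r_0=200\varepsilon$ already gives the lower bound in this corollary. That bound therefore holds even for Lipschitz contractions with deterministic simulators.

It remains to treat condition (S).

**Theorem 6.6 (Sublinear recursions).** *Under (S) and (3.1), as $\varepsilon\to0$,*
$$W_\infty(\varepsilon)=\Theta\Big(\big(G(\varepsilon^{1/s})/\varepsilon\big)^{1/\alpha}\Big).$$

*Proof. Upper bound.* Run the projected recursion from the origin, using Lemma 6.1 with $t_k=1/(16k)$ and a fixed $\rho$. The errors $e_k=\|X_k-x^*\|_2$ satisfy
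$$e_{k+1}^2\le\big((1-s/k)e_k+\rho/k\big)^2+\rho^2/k .$$
Since $(1-s/k)(k+1)^s\le k^s$, induction gives
$$K^se_K\le R+\rho\sum_{k<K}\frac{(k+1)^s}k+\rho\Big(\sum_{k<K}\frac{(k+1)^{2s}}k\Big)^{1/2}\le R+c_s\rho K^s .$$
Take $K=\lceil(4R/\varepsilon)^{1/s}\rceil$ and $\rho=\varepsilon/(4c_s)$, so that $e_K\le\varepsilon/2$.

We have $G(t_k)\le(k/K)G(t_K)$ for $k\le K$. By (6.4), the mean work is $\mathcal O((G(t_K)/\varepsilon)^{1/\alpha})$. Conditioning as in Theorem 6.4 makes the budget sure.

*Lower bound.* Apply Lemma 6.3 with $r=200\varepsilon$ and $t=1/K$, obtaining $T$, $z^*$ and $\rho$. Define
$$R_K=\|z^*\|,\qquad R_k=\frac{R_{k+1}}{(1-s/k)(1-1/K)}\quad(k<K).$$
Then $R_1\le c_s'\rho K^s$ for a constant $c_s'$. Choose $K=\lfloor(R/(c_s'\rho))^{1/s}\rfloor$. This gives $R_1\le R$, and $K\ge16$ for small $\varepsilon$.

Add hidden directions $v_1,\dots,v_{K-1}$ on new coordinates. Put
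$$p_k=\sum_{j\le k}(R_j^2-R_{j+1}^2)^{1/2}v_j,\qquad x^*=p_{K-1}+z^* .$$
Then $\|x^*\|=R_1$ and $\|p_k-x^*\|=R_{k+1}$.

For $k<K$, let $T_k(x)=p_k$ if $\|x-x^*\|\ge(1-1/K)R_k$, and let $T_k(x)=x^*$ otherwise. For $k\ge K$, let $T_k(x)=p_{K-1}+T(x')$, where $x'$ is the part of $x$ in the original coordinates. These maps satisfy (S).

When $X_k$ is selected with $k<K$, give the method one free exact call, which makes further calls to $T_k$ redundant. The rule discloses $v_k$ and answers $p_k$. For $k\ge K$, use the simulator and rule of Lemma 6.3.

This rule is faithful when $\gamma\le\min(\gamma_0,R_K/(2RK))$. Indeed, at iteration $k<K$ a blind $x$ with $\|x\|\le2R$ satisfies
$$\|x-x^*\|\ge R_k-\gamma\|x\|\ge(1-1/K)R_k.$$
If $\|x\|>2R$, then $\|x-x^*\|>R\ge R_k$.

By Lemmas 6.2 and 6.3, any budget at most $\Phi(1/K,200\varepsilon)/25600$ leaves mean error at least $\rho/10>\varepsilon$ on some instance. Now apply (6.4) with $K=\Theta(\varepsilon^{-1/s})$. □

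Since $\beta<1+\alpha$, the exponent $\alpha s/(s+\beta)$ exceeds that of [15, Theorem 6.9] for every $\alpha$ and $s$. Part of the improvement in Theorem 5.4 is thus available with constants free of $d$, and Theorem 6.6 says how much.

## 7. CONCLUDING REMARKS

The polynomial loss of efficiency for the sublinear recursions of [15] comes from the way (SCSR) uses its estimates and, in the worst case, from high dimension. In fixed dimension the unavoidable loss is one logarithm. We close with the limits of these results.

1. As in [15], work counts only simulation effort. The method of Section 5 also computes centroids and solves small convex programs, and we have not optimized its constants.
2. We determine the optimal work for each fixed $d$ and for the supremum over $d$. The sharp joint dependence on $d$ and $\varepsilon$ is not determined in general.
3. The lower bounds concern general recursions and biased simulators. Gradient structure or unbiased estimates can permit less work [13, 17].
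4. The budget is fixed in advance. We do not claim that one run attains these rates at all budgets simultaneously.
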